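# A note on dynamic programming for linearized stochastic control problems via smooth subsolutions

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of the dynamic programming principles of Goreac and Serea for the linear formulation of finite horizon stochastic control problems, with bounded coefficients that are Lipschitz in the state and a compact control set. It rests on the minimax theorem and on the stability of smooth subsolutions under a smoothed maximum. The linearized principle is obtained as an equality for bounded costs that are lower or upper semicontinuous, with no convexity assumption. A measurable selection extends this equality to bounded Borel costs.

**Keywords:** occupational measures; dynamic programming principles; duality.

**AMS MSC 2010:** 93E20; 49L20; 49N15.

## 1 Introduction

In the linear programming approach to stochastic control, the cost is minimized over a set $\Theta$ of measures subject to the linear constraint given by Itô's formula (see [3], [8], [9], [12]). For the resulting value $\Lambda$, Goreac and Serea proved three dynamic programming principles ([10], theorem 3.8). The first is an abstract equality for bounded costs. The second is a linearized inequality for bounded costs that are upper semicontinuous (u.s.c.) or, under a convexity assumption, lower semicontinuous (l.s.c.). The third is a linearized equality for bounded Lipschitz costs.

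Their proof goes back to controlled trajectories. It uses the Hamilton-Jacobi-Bellman analysis of [9] to identify $\Theta$ with the closed convex hull of the occupational measures and $\Lambda$ with a weak value function. It then applies the classical optimality principle of [17] and a partition argument. Another route to such principles is to represent the elements of $\Theta$ by controlled martingale problems (cf. [3], [12] and appendix C of [5]) and to argue on the path space (cf. [6]).

This note works directly with the constraint and needs none of these results. By duality, the value starting from a law $\mu$ is the supremum of $\int\psi(t,\cdot)\,d\mu$ over smooth subsolutions $\psi$. A smoothed maximum of subsolutions is again a subsolution, so the supremum commutes with the integral. The value is therefore linear in $\mu$, and it only remains to cut the measures at an intermediate time.

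The ingredients are classical. Duality with smooth subsolutions is the method of Fleming and Vermes [8] and Vinter [15]; for initial laws in the deterministic setting, see section 5 of [11]. The link between stability under maxima and linearity in the measure underlies Strassen's theorem ([14]; see also [4], [16]). Taking maxima along a countable family of subsolutions belongs to Perron's method (cf. [1] for control problems), and the logarithm of a sum of exponentials is a familiar smoothing in potential theory. Our contribution is to combine them into a direct proof of the theorem of [10].

Section 2.1 introduces the sets of constraints and gives an a priori estimate. Linearity in the initial law is proved in section 2.2 and the semigroup property in section 3.1. The dynamic programming principles follow in section 3.2.

## 2 The linear formulation on a finite horizon

We keep the setting of [10]. Let $T>0$, let $U$ be a nonempty compact metric space and let $W$ be a $d$-dimensional Brownian motion. The control system is

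$$dX_r=b(r,X_r,u_r)\,dr+\sigma(r,X_r,u_r)\,dW_r. \tag{2.1}$$

The coefficients $b:\mathbb R^{N+1}\times U\to\mathbb R^N$ and $\sigma:\mathbb R^{N+1}\times U\to\mathbb R^{N\times d}$ are bounded and uniformly continuous. They are Lipschitz in the state and Hölder in time, uniformly in the other variables. The costs $f:[0,T]\times\mathbb R^N\times U\to\mathbb R$ and $g:\mathbb R^N\to\mathbb R$ are always bounded and Borel.

We write $\langle\mu,h\rangle=\int h\,d\mu$. The set of probability measures on $\mathcal X$ is $\mathcal P(\mathcal X)$, with the narrow topology, and $\mathcal P_2(\mathbb R^N)$ consists of those with a finite second moment. Let $C_b^{1,2}$ be the space of functions $\phi\in C^{1,2}([0,T]\times\mathbb R^N)$ for which $\phi,\partial_r\phi,D\phi,D^2\phi$ are bounded. We set

$$\mathcal L\phi(r,y,v)=\partial_r\phi(r,y)+b(r,y,v)\cdot D\phi(r,y)+\tfrac12\operatorname{Tr}\big[\sigma\sigma^*(r,y,v)D^2\phi(r,y)\big].$$

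### 2.1 Sets of constraints

Let $0\le s<t\le T$ and $\mu\in\mathcal P_2(\mathbb R^N)$. The set $\Theta(s,t,\mu)$ consists of the couples $\gamma=(\gamma^1,\gamma^2)\in\mathcal P([s,t]\times\mathbb R^N\times U)\times\mathcal P(\mathbb R^N)$ such that

$$\langle\gamma^2,\phi(t,\cdot)\rangle-\langle\mu,\phi(s,\cdot)\rangle=(t-s)\langle\gamma^1,\mathcal L\phi\rangle \tag{2.2}$$

for all $\phi\in C_b^{1,2}$. For $t<T$, we define

$$\Lambda(t,\mu)=\inf_{\eta\in\Theta(t,T,\mu)}J_t(\eta),\qquad J_t(\eta)=(T-t)\langle\eta^1,f\rangle+\langle\eta^2,g\rangle,$$

with $\inf\emptyset=+\infty$. In $\Theta$ and $\Lambda$ we write $x$ for $\delta_x$. Itô's formula for the solution of (2.1) with a constant control shows that $\Theta(s,t,x)\neq\emptyset$. Hence $x\mapsto\Lambda(t,x)$ is bounded.

Let $w(y)=1+|y|^2$. Since $b$ and $\sigma$ are bounded, we can fix $C_0>0$ such that

$$\mathcal Lw=2\,b\cdot y+\operatorname{Tr}[\sigma\sigma^*]\le C_0w. \tag{2.3}$$

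We will use the one-point compactification $E=\mathbb R^N\cup\{\infty\}$, with $w(\infty)=+\infty$, and the compact convex set

$$K(s,t)=\mathcal P([s,t]\times E\times U)\times\mathcal P(E).$$

Let $\mathcal D$ be the space of those $\phi\in C_b^{1,2}$ that depend only on time when $|y|$ is large enough. For $\phi\in\mathcal D$, both $\phi$ and $\mathcal L\phi$ extend continuously to $y=\infty$. Finally, we fix a smooth nonincreasing function $\chi:\mathbb R\to[0,1]$, equal to $1$ on $(-\infty,1]$ and to $0$ on $[2,\infty)$.

**Lemma 2.1.** *Let $\mu\in\mathcal P_2(\mathbb R^N)$. If $\gamma\in K(s,t)$ satisfies (2.2) for all $\phi\in\mathcal D$, then $\gamma\in\Theta(s,t,\mu)$ and*

$$\langle\gamma^i,w\rangle\le e^{C_0(t-s)}\langle\mu,w\rangle,\qquad i=1,2. \tag{2.4}$$

*Proof.* Set $w_n(y)=\int_0^{w(y)}\chi(\rho/n)\,d\rho$. Then $w_n\in\mathcal D$, $w\chi(w/n)\le w_n\le w$ on $\mathbb R^N$, and $w_n\to w$ pointwise on $E$. Since $\chi'\le0$,

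$$\mathcal Lw_n=\chi(w/n)\,\mathcal Lw+\tfrac1{2n}\chi'(w/n)\,|\sigma^*Dw|^2\le C_0w_n.$$

Thus, for $r\le t$, the function $\phi_n=e^{C_0(t-r)}w_n$ satisfies $\mathcal L\phi_n\le0$ and $\mathcal L\big((t-r)\phi_n\big)\le-w_n$. Testing (2.2) with $(t-r)\phi_n$ and with $\phi_n$ gives

$$\langle\gamma^i,w_n\rangle\le e^{C_0(t-s)}\langle\mu,w\rangle$$

for $i=1$ and $i=2$ respectively. Fatou's lemma yields (2.4). In particular, neither measure charges $\{y=\infty\}$.

If $\phi\in C_b^{1,2}$, the functions $\phi(r,y)\chi(|y|/n)$ belong to $\mathcal D$, are bounded in $C_b^{1,2}$ uniformly in $n$, and equal $\phi$ for $|y|\le n$. By dominated convergence, (2.2) holds for $\phi$. $\square$

**Remark 2.2.** For $\gamma\in\Theta(t_0,t,x_0)$, the quantity denoted by $\Lambda(t,\gamma)$ in [10] is our $\Lambda(t,\gamma^2)$. The definition in [10] also imposes second moment bounds on $\eta\in\Theta(t,T,\gamma^2)$, but these hold automatically. Indeed, applying (2.4) twice and using $e^a-1\le ae^a$, we get

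$$\langle\eta^i,|y|^2\rangle\le e^{C_0(T-t_0)}(1+|x_0|^2)-1\le e^{C_0(T-t_0)}\big(|x_0|^2+C_0(T-t_0)\big),$$

as required there. The constant of [10] is an admissible choice of $C_0$. It satisfies $\mathbb E|X_{r+h}|^2\le e^{C_0h}(|y|^2+C_0h)$ when $X_r=y$, and differentiating at $h=0$ for a constant control gives (2.3).

### 2.2 Semicontinuous costs

We fix $t\in[0,T)$ and $\mu\in\mathcal P_2(\mathbb R^N)$. The set of smooth subsolutions is

$$\mathcal S=\big\{\psi\in\mathcal D:\ f+\mathcal L\psi\ge0\text{ on }[t,T]\times\mathbb R^N\times U,\ \ \psi(T,\cdot)\le g\text{ on }\mathbb R^N\big\}.$$

We use the minimax theorem in the following form ([7], theorem 2). Let $K$ be a nonempty compact convex subset of a Hausdorff topological vector space and let $\mathcal D$ be a vector space. If $F:K\times\mathcal D\to\mathbb R$ is affine in each variable and l.s.c. in the first, then $\inf_K\sup_{\mathcal D}F=\sup_{\mathcal D}\inf_KF$.

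**Proposition 2.3.** *If $f$ and $g$ are bounded and l.s.c., then*

$$\Lambda(t,\mu)=\sup_{\psi\in\mathcal S}\langle\mu,\psi(t,\cdot)\rangle. \tag{2.5}$$

*Proof.* If $\psi\in\mathcal S$ and $\eta\in\Theta(t,T,\mu)$, then (2.2) gives $J_t(\eta)\ge\langle\mu,\psi(t,\cdot)\rangle$. This proves the inequality $\ge$.

For the converse, extend $f$ and $g$ to $y=\infty$ by their infima, which keeps them l.s.c. On $K(t,T)\times\mathcal D$, let

$$F(\eta,\phi)=\langle\mu,\phi(t,\cdot)\rangle+(T-t)\langle\eta^1,f+\mathcal L\phi\rangle+\langle\eta^2,g-\phi(T,\cdot)\rangle.$$

The difference $F(\eta,\phi)-J_t(\eta)$ is linear in $\phi$. By lemma 2.1, it vanishes for all $\phi\in\mathcal D$ exactly when $\eta\in\Theta(t,T,\mu)$. Hence

$$\Lambda(t,\mu)=\inf_\eta\sup_\phi F(\eta,\phi)=\sup_\phi\inf_\eta F(\eta,\phi).$$

Given $\phi\in\mathcal D$, let $\alpha$ be the minimum of $f+\mathcal L\phi$ on $[t,T]\times E\times U$ and $\beta$ the minimum of $g-\phi(T,\cdot)$ on $E$. Then $\psi=\phi+\alpha(T-r)+\beta$ belongs to $\mathcal S$, and

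$$\inf_\eta F(\eta,\phi)=\langle\mu,\phi(t,\cdot)\rangle+(T-t)\alpha+\beta=\langle\mu,\psi(t,\cdot)\rangle.\qquad\square$$

The next proposition is the main step.

**Proposition 2.4.** *If $f$ and $g$ are bounded and either both l.s.c. or both u.s.c., then $y\mapsto\Lambda(t,y)$ is Borel and*

$$\Lambda(t,\mu)=\int_{\mathbb R^N}\Lambda(t,y)\,\mu(dy). \tag{2.6}$$

*Proof.* Suppose first that the costs are l.s.c. For Dirac masses, (2.5) reads $\Lambda(t,y)=\sup_{\psi\in\mathcal S}\psi(t,y)$. So $\Lambda(t,\cdot)$ is l.s.c., and (2.5) for $\mu$ gives the inequality $\le$ in (2.6).

For each rational $q$, countably many of the open sets $\{\psi(t,\cdot)>q\}$, $\psi\in\mathcal S$, suffice to cover $\{\Lambda(t,\cdot)>q\}$. Hence $\Lambda(t,\cdot)=\sup_i\psi_i(t,\cdot)$ for some sequence $(\psi_i)\subset\mathcal S$. Define

$$\Psi_n=\frac1n\log\Big(\frac1n\sum_{i=1}^ne^{n\psi_i}\Big)\in\mathcal D.$$

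Then

$$\max_{i\le n}\psi_i-\frac{\log n}{n}\le\Psi_n\le\max_{i\le n}\psi_i, \tag{2.7}$$

so that $\Psi_n(T,\cdot)\le g$. With the weights $p_i=e^{n\psi_i}/\sum_{j\le n}e^{n\psi_j}$, whose sum is $1$, the chain rule gives

$$\mathcal L\Psi_n=\sum_{i\le n}p_i\,\mathcal L\psi_i+\frac n2\sum_{i\le n}p_i\,\big|\sigma^*(D\psi_i-D\Psi_n)\big|^2\ge-f$$

on $[t,T]\times\mathbb R^N\times U$. Thus $\Psi_n\in\mathcal S$, and $\Lambda(t,\mu)\ge\langle\mu,\Psi_n(t,\cdot)\rangle$. By (2.7), the functions $\Psi_n(t,\cdot)$ lie between $\psi_1(t,\cdot)-1$ and $\Lambda(t,\cdot)$, and they converge pointwise to $\Lambda(t,\cdot)$. Dominated convergence gives the inequality $\ge$ in (2.6).

If the costs are u.s.c., choose bounded continuous $f_k\downarrow f$ and $g_k\downarrow g$, and let $\Lambda_k$ be the corresponding values. The cost of each $\eta$ decreases to $J_t(\eta)$. Since infima commute, $\Lambda_k(t,\nu)\downarrow\Lambda(t,\nu)$ for every $\nu\in\mathcal P_2(\mathbb R^N)$, Dirac masses included. It remains to let $k\to\infty$ in (2.6) written for $\Lambda_k$. $\square$

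## 3 Dynamic programming in the linear formulation

We fix $x_0\in\mathbb R^N$ and $0\le t_0<t<T$.

### 3.1 The semigroup property

If $\gamma\in\Theta(t_0,t,x_0)$, then $\gamma^2\in\mathcal P_2(\mathbb R^N)$ by (2.4). As in [10], its concatenation with $\eta\in\Theta(t,T,\gamma^2)$ is

$$\eta\circ\gamma=\Big(\frac{(t-t_0)\gamma^1+(T-t)\eta^1}{T-t_0},\ \eta^2\Big).$$

The following statement is the first part of proposition 3.4 in [10]. We prove it by cutting off the test functions in time.

**Proposition 3.1.** $\ \Theta(t_0,T,x_0)=\{\eta\circ\gamma:\ \gamma\in\Theta(t_0,t,x_0),\ \eta\in\Theta(t,T,\gamma^2)\}.$

*Proof.* Adding the constraints for $\gamma$ and $\eta$ gives the inclusion $\supset$.

Conversely, let $\zeta\in\Theta(t_0,T,x_0)$ and $m=(T-t_0)\zeta^1$. Test functions depending only on time show that the time marginal of $m$ is the Lebesgue measure on $[t_0,T]$. Hence

$$\gamma^1=\frac{1_{\{r\le t\}}\,m}{t-t_0},\qquad\eta^1=\frac{1_{\{r>t\}}\,m}{T-t}$$

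are probability measures.

For $n>1/(T-t)$, let $\theta_n(r)=\chi(1+n(r-t))$, which decreases from $1$ to $0$ on $[t,t+1/n]$. The $y$-marginal $\mu_n$ of $-\theta_n'\,m$ is a probability measure. Along a subsequence, $\mu_n$ converges in the compact space $\mathcal P(E)$ to some $\gamma^2$. For $\phi\in\mathcal D$, the constraint for $\zeta$ tested with $\theta_n\phi$ reads

$$\langle m,-\theta_n'\phi\rangle-\phi(t_0,x_0)=\langle m,\theta_n\mathcal L\phi\rangle.$$

The first term differs from $\langle\mu_n,\phi(t,\cdot)\rangle$ by at most $\|\partial_r\phi\|_\infty/n$. In the limit,

$$\langle\gamma^2,\phi(t,\cdot)\rangle-\phi(t_0,x_0)=(t-t_0)\langle\gamma^1,\mathcal L\phi\rangle.$$

By lemma 2.1, $\gamma=(\gamma^1,\gamma^2)\in\Theta(t_0,t,x_0)$. Subtracting the constraint for $\gamma$ from that for $\zeta$ shows that $\eta=(\eta^1,\zeta^2)\in\Theta(t,T,\gamma^2)$. By construction, $\zeta=\eta\circ\gamma$. $\square$

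### 3.2 Dynamic programming principles

**Theorem 3.2.** *Let $b,\sigma,U$ be as in section 2, $x_0\in\mathbb R^N$ and $0\le t_0<t<T$.*

*1. If $f$ and $g$ are bounded and Borel, then*

$$\Lambda(t_0,x_0)=\inf_{\gamma\in\Theta(t_0,t,x_0)}\Big((t-t_0)\langle\gamma^1,f\rangle+\Lambda(t,\gamma^2)\Big). \tag{3.1}$$

*2. If $f$ and $g$ are bounded and either both l.s.c. or both u.s.c., then*

$$\Lambda(t_0,x_0)=\inf_{\gamma\in\Theta(t_0,t,x_0)}\Big((t-t_0)\langle\gamma^1,f\rangle+\int_{\mathbb R^N}\Lambda(t,y)\,\gamma^2(dy)\Big). \tag{3.2}$$

**Remark 3.3.** This contains all of theorem 3.8 in [10]. By remark 2.2, the first assertion there is (3.1). The second is the inequality $\ge$ in (3.2), with an additional convexity assumption in the l.s.c. case. The third is (3.2) for Lipschitz costs. The identification of $\Lambda$ with the classical value function is a separate result of [9], which we neither use nor reprove.

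*Proof.* 1. We have $J_{t_0}(\eta\circ\gamma)=(t-t_0)\langle\gamma^1,f\rangle+J_t(\eta)$. Take the infimum over $\eta$, then over $\gamma$, and use proposition 3.1.

2. Insert (2.6), with $\mu=\gamma^2$, into (3.1). $\square$

We end with an extension, which is not needed for the theorem of [10]. It uses two further standard results.

(a) *The Vitali-Carathéodory theorem* ([13], theorem 2.25). Let $\nu$ be a probability measure on a locally compact separable metric space, $h$ a bounded Borel function and $\varepsilon>0$. Then some bounded l.s.c. function $\tilde h\ge h$ satisfies $\langle\nu,\tilde h-h\rangle\le\varepsilon$.

(b) *Measurable selection* ([2], propositions 7.47 and 7.50). Let $Y,Z$ be Polish spaces, $G\subset Y\times Z$ a closed set with nonempty sections $G_y$, and $J$ a bounded Borel function on $Z$. Then $y\mapsto\inf_{G_y}J$ is universally measurable. For each $\varepsilon>0$, there is a universally measurable map $y\mapsto z_y\in G_y$ with $J(z_y)\le\inf_{G_y}J+\varepsilon$.

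**Proposition 3.4.** *For all bounded Borel $f$ and $g$, the function $y\mapsto\Lambda(t,y)$ is universally measurable, (2.6) holds for every $\mu\in\mathcal P_2(\mathbb R^N)$, and (3.2) holds.*

*Proof.* The set $\{(y,\eta):\eta\in\Theta(t,T,y)\}$ is closed by (2.2), its sections are nonempty, and $J_t$ is bounded and Borel. So (b) gives the measurability, together with $\varepsilon$-optimal couples $\eta_y\in\Theta(t,T,y)$. Integrating their constraints shows that $\int\eta_y\,\mu(dy)\in\Theta(t,T,\mu)$. Hence

$$\Lambda(t,\mu)\le\int\Lambda(t,y)\,\mu(dy)+\varepsilon.$$

Conversely, let $\eta\in\Theta(t,T,\mu)$. By (a), there are bounded l.s.c. costs $\tilde f\ge f$ on $[t,T]\times\mathbb R^N\times U$ and $\tilde g\ge g$ under which $\eta$ costs at most $J_t(\eta)+\varepsilon$. Proposition 2.4, applied to their value $\tilde\Lambda(t,\cdot)$, yields

$$J_t(\eta)+\varepsilon\ge\tilde\Lambda(t,\mu)=\int\tilde\Lambda(t,y)\,\mu(dy)\ge\int\Lambda(t,y)\,\mu(dy).$$

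Since $\varepsilon$ and $\eta$ are arbitrary, (2.6) follows. Then (3.1) gives (3.2). $\square$

## References

[1] E. Bayraktar and M. Sîrbu. Stochastic Perron's method for Hamilton-Jacobi-Bellman equations. *SIAM J. Control Optim.*, 51(6):4274–4294, 2013.

[2] D.P. Bertsekas and S.E. Shreve. *Stochastic Optimal Control: The Discrete Time Case*. Academic Press, New York, 1978.

[3] A.G. Bhatt and V.S. Borkar. Occupation measures for controlled Markov processes: characterization and optimality. *Ann. Probab.*, 24:1531–1562, 1996.

[4] K.J. Ciosmak. Applications of Strassen's theorem and Choquet theory to optimal transport problems, to uniformly convex functions and to uniformly smooth functions. arXiv:2001.11292.

[5] R. Dumitrescu, M. Leutscher and P. Tankov. Control and optimal stopping mean field games: a linear programming approach. arXiv:2011.11533.

[6] N. El Karoui and X. Tan. Capacities, measurable selection and dynamic programming. Part II: application in stochastic control problems. arXiv:1310.3364.

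[7] K. Fan. Minimax theorems. *Proc. Nat. Acad. Sci. U.S.A.*, 39:42–47, 1953.

[8] W.H. Fleming and D. Vermes. Convex duality approach to the optimal control of diffusions. *SIAM J. Control Optim.*, 27(5):1136–1155, 1989.

[9] D. Goreac and O.S. Serea. Mayer and optimal stopping stochastic control problems with discontinuous cost. *J. Math. Anal. Appl.*, 380(1):327–342, 2011.

[10] D. Goreac and O.S. Serea. A note on linearization methods and dynamic programming principles for stochastic discontinuous control problems. *Electron. Commun. Probab.*, 17, 2012.

[11] D. Henrion and E. Pauwels. Linear conic optimization for nonlinear optimal control. arXiv:1407.1650.

[12] T.G. Kurtz and R.H. Stockbridge. Existence of Markov controls and characterization of optimal Markov controls. *SIAM J. Control Optim.*, 36(2):609–653, 1998.

[13] W. Rudin. *Real and Complex Analysis*, third edition. McGraw-Hill, New York, 1987.

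[14] V. Strassen. The existence of probability measures with given marginals. *Ann. Math. Statist.*, 36:423–439, 1965.

[15] R.B. Vinter. Convex duality and nonlinear optimal control. *SIAM J. Control Optim.*, 31(2):518–538, 1993.

[16] F. Yang and K.H. Yang. Stochastic optimization and coupling. arXiv:2603.11448.

[17] J. Yong and X.Y. Zhou. *Stochastic Controls. Hamiltonian Systems and HJB Equations*. Springer-Verlag, New York, 1999.
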